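# Sailing in Circles: Conservation Laws for Condition Number Regularization with Warm-Started Power Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Well-conditioned weight matrices can be promoted by a regularizer of Nenov, Haider and Balazs, whose gradient steps provably lower the condition number. The gradient involves the top singular pair, which in deep learning is usually estimated by a few warm-started power iterations per step. We show that with this estimate, in exact arithmetic, gradient descent on the regularizer becomes a volume-preserving system, in every dimension and for every number of power iterations. From almost every initial state, the condition number is either unbounded or returns arbitrarily close to its initial value infinitely often. For small steps, the variance of the logarithmic singular values averages one third of its initial value. For step sizes $\eta_t\sim t^{-a}$ with $3/4<a<1$, the condition number converges to one, almost surely at the exact rate $\eta_t^{1/3}$. Discarding the stored vector before every step is provably faster.

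## 1. Introduction

The condition number $\kappa(S)$ of a weight matrix measures how unevenly a layer amplifies perturbations, and keeping it small is one way to make a network stable. For $S\in\mathbb R^{n\times m}$ and $\nu=\min\{n,m\}$, Nenov, Haider and Balazs [1] proposed the regularizer

$$r(S)=\frac12\|S\|_2^2-\frac1{2\nu}\|S\|_F^2 .$$

For a full-rank matrix with a simple largest singular value, they proved that $\nabla r(S)=\sigma_1u_1v_1^T-S/\nu$ and that a short gradient step lowers $\kappa$ [1, Theorems 3.1 and 3.2].

The usual way to obtain $\sigma_1u_1v_1^T$ during training is to store a vector and update it by one or a few power iterations per step. This warm start is used in spectral norm regularization [2] and in spectral normalization [3]. Since the matrix moves slowly, one expects the stored vector to stay accurate.

In this paper we ask whether the descent property of [1] survives this implementation. It does not. The algorithm behaves like a mechanical system without friction, which trades the spread of the singular values back and forth against a potential energy hidden in the stored vector. As in [1, Theorem 3.2], we study steps on the regularizer alone, in exact arithmetic.

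Two lines of earlier work are close. First, power iteration is classically linked to Rutishauser's qd algorithm [4] and to the Toda lattice, whose Hamiltonian structure is well known [5, 6]. Our starting observation is that the regularization step is a translation in logarithmic qd coordinates.

Second, recurrence is known for learning in zero-sum games, in continuous time [7, 8] and for linear alternating updates with an exact invariant [9]. For nonlinear alternating updates, [10] bounds the drift of an energy. We prove recurrence of bounded orbits for a nonlinear discrete algorithm without using an exact invariant, and we determine its time averages and its rate. For the last two results we borrow the ideas of the virial theorem and of adiabatic invariance from mechanics [11, §10 and §49]. We are not aware of earlier conservation laws for warm-started regularization.

Section 2 introduces the algorithm and shows that it preserves volume. Section 3 contains the main results, and Section 4 compares them with methods that store no vector. The longer proofs are in Appendix C.

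## 2. Regularization by Power Iteration

Let $\nu\ge2$, and fix an integer $k\ge1$ and step sizes $\eta_t\in(0,1]$. The state is a pair $(S_t,u_t)$ with a unit vector $u_t\in\mathbb R^n$. Step $t$ first repeats

$$v\leftarrow \frac{S^Tu}{\|S^Tu\|},\qquad u\leftarrow\frac{Sv}{\|Sv\|}$$

$k$ times, as in [3], and then sets

$$S\leftarrow S-\eta_t\Big((u^TSv)\,uv^T-\frac1\nu S\Big).\tag{2.1}$$

The variant that stores $v$ is obtained by transposition. We assume that $S_0$ has full rank and that $S_0^Tu_0\neq0$. Define $\varepsilon_t>0$ by

$$e^{-\varepsilon_t/2}=1-\frac{\eta_t}{1+\eta_t/\nu}.$$

Then $\varepsilon_t=2\eta_t+O(\eta_t^2)$ is a smooth increasing function of $\eta_t$, and $\eta_t\le\varepsilon_t\le3\eta_t$ if $\eta_t\le1/4$.

**Lemma 2.1.** *All $S_t$ have the same row space, which we identify with $\mathbb R^\nu$. On this space, let $A_t$ be the positive multiple of $S_t^TS_t$ with determinant one, and let $v_t=S_t^\dagger u_t/\|S_t^\dagger u_t\|$. With $\Pi=v_{t+1}v_{t+1}^T$,*

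$$v_{t+1}=\frac{A_t^kv_t}{\|A_t^kv_t\|},\qquad A_{t+1}=e^{\varepsilon_t/\nu}\,e^{-\varepsilon_t\Pi/2}A_t\,e^{-\varepsilon_t\Pi/2}.\tag{2.2}$$

*Proof.* Since $S^T=S^TSS^\dagger$, the last vector $v$ computed in step $t$ is the normalization of $A_t^kv_t$. Moreover $(u^TSv)u=Sv$, so (2.1) reads $S_{t+1}=(1+\eta_t/\nu)S_te^{-\varepsilon_tvv^T/2}$. Thus $S_{t+1}v$ is a positive multiple of $u_{t+1}$, which gives $v_{t+1}=v$. The factor $e^{\varepsilon_t/\nu}$ restores the determinant. ∎

We call a state *regular* if the Krylov matrix $K=[v,Av,\dots,A^{\nu-1}v]$ is invertible. This means that the singular values of $S$ are distinct and that $u$ is orthogonal to none of the $\nu$ corresponding left singular vectors. The regular states form an open set of full measure.

For a regular state, $(A,v)$ is orthogonally equivalent to $(B^TB,\mathbf e_1)$ for a unique upper bidiagonal matrix $B$ with positive diagonal $\sqrt{q_1},\dots,\sqrt{q_\nu}$ and positive superdiagonal $\sqrt{b_1},\dots,\sqrt{b_{\nu-1}}$ (Theorem B.1). Put

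$$p_j=\log q_j,\qquad P_j=p_1+\dots+p_j,\qquad g_j=-\log b_j,\qquad c_j=1-\frac j\nu .$$

Then $P_0=P_\nu=0$. The point $z=(P_j,g_j)_{j=1}^{\nu-1}\in\mathbb R^{2\nu-2}$ determines all ratios of singular values of $S$ continuously.

**Theorem 2.2.** *Regular states stay regular, and $z_{t+1}=F_{\varepsilon_t}(z_t)$, where each $F_\varepsilon$ is a volume-preserving diffeomorphism of $\mathbb R^{2\nu-2}$.*

*Proof.* We split (2.2) into $2k$ *half-steps* $v\mapsto A^{1/2}v/\|A^{1/2}v\|$, followed by the update of $A$, which we call the *kick*.

Take $A=B^TB$ and $v=\mathbf e_1$, and write $B=QA^{1/2}$ with $Q$ orthogonal. Then $QAQ^T=BB^T$ and $QA^{1/2}\mathbf e_1=\sqrt{q_1}\,\mathbf e_1$. A half-step therefore replaces $B$ by the bidiagonal matrix $\hat B$ with $\hat B^T\hat B=BB^T$, which is the qd step.

Let $B_j$ be the leading $j\times j$ block of $B$. For $j<\nu$, the leading block of $BB^T$ is $B_jB_j^T+b_j\mathbf e_j\mathbf e_j^T$. Comparing leading minors and off-diagonal entries gives

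$$e^{\hat P_j}=e^{P_j}+b_je^{\hat P_{j-1}},\qquad \hat g_j=g_j+\hat p_j-p_{j+1}.\tag{2.3}$$

Equivalently, one performs the following assignments for $j=1,\dots,\nu-1$ in turn:

$$g_j\leftarrow g_j+P_j-P_{j-1},\qquad P_j\leftarrow P_j+\log(1+e^{-g_j}),\qquad g_j\leftarrow g_j+P_j-P_{j+1}.$$

Each adds to one coordinate a smooth function of the others, so it is a volume-preserving diffeomorphism.

The kick multiplies the first column of $B$ by $e^{-\varepsilon/2}$ and then all of $B$ by $e^{\varepsilon/(2\nu)}$. It is the translation

$$P_j\mapsto P_j-\varepsilon c_j,\qquad g_j\mapsto g_j-\varepsilon/\nu,\tag{2.4}$$

which also preserves volume. ∎

## 3. Recurrence and Time Averages

Theorem 2.2 alone does not prevent descent, since $z_t$ could drift to infinity while $\kappa(S_t)$ stays small. We show that this cannot happen. Throughout, "almost every" refers to Lebesgue measure for $S_0$ and the uniform measure for $u_0$.

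**Theorem 3.1 (Recurrence).** *Let $\eta_t=\eta\in(0,1]$ be constant. For almost every initial state,*

$$\limsup_{t\to\infty}\kappa(S_t)=\sup_{t\ge0}\kappa(S_t)\ \ge\ \kappa(S_0).$$

*For almost every initial state for which this value is finite, there are times $t_i\to\infty$ along which all ratios of singular values converge to their initial values.*

To describe what happens between the returns, we measure the spread of the singular values by

$$D(S)=\frac12\|\log A\|_F^2=2\sum_{i=1}^\nu\Big(\log\sigma_i(S)-\frac1\nu\sum_{j=1}^\nu\log\sigma_j(S)\Big)^2 .$$

Comparing a variance with a range gives

$$(\log\kappa(S))^2\le D(S)\le\frac\nu2(\log\kappa(S))^2.\tag{3.1}$$

**Theorem 3.2 (One-third law).** *For every regular initial state and every $k$ there is a constant $C$ such that, for all constant step sizes $\eta\le1/4$ and all $1\le N\le\eta^{-2}$,*

$$\Big|\frac1N\sum_{t<N}D(S_t)-\frac13D(S_0)\Big|\le C\Big(\frac1{N\eta}+N\eta^2\Big).$$

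The error tends to zero for $\eta^{-1}\ll N\ll\eta^{-2}$. The factor $1/3$ depends neither on the dimension, nor on the initial state, nor on the number of power iterations.

The mechanism is that the energy $D-\frac{\varepsilon}{k\nu}\log|\det K|$ is nearly conserved, and that on average its second term is twice its first. Appendix A shows this exchange in dimension two. Decreasing the step size slowly removes energy, at a rate that we can determine.

**Theorem 3.3 (Cube-root law).** *Let $\eta_t=(t+\tau)^{-a}$ with $3/4<a<1$ and an integer $\tau\ge7$. For every regular initial state, the limit*

$$L=\lim_{N\to\infty}\frac1N\sum_{t<N}\Big(\frac{\eta_0}{\eta_t}\Big)^{2/3}D(S_t)$$

*exists and is finite. It has the following properties.*

1. $\dfrac{2L}{\nu}\le\limsup\limits_{t\to\infty}\Big(\dfrac{\eta_0}{\eta_t}\Big)^{2/3}(\log\kappa(S_t))^2\le3L$.
2. $L=\frac13D(S_0)+O(\tau^{a-1})$ *as* $\tau\to\infty$.
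3. *For each $\tau$, we have $L>0$ for almost every initial state.*

Thus $\kappa(S_t)-1=O(\eta_t^{1/3})$, and almost surely this is not $o(\eta_t^{1/3})$. By part 2, the initial spread remains visible in the leading constant for all time.

**Remark 3.4.** Omitting the term $S/\nu$ from (2.1) gives spectral norm regularization [2]. This only changes the definition of $\varepsilon_t$ to $e^{-\varepsilon_t/2}=1-\eta_t$. All three theorems therefore hold for that method too, with $\eta<1$ in Theorem 3.1.

## 4. Comparison with Memoryless Methods

One might attribute these effects to the inaccuracy of finitely many power iterations. The next result shows that reusing the vector is essential to them. By a *cold start* we mean that $u_t$ is replaced before each step by an independent uniformly distributed unit vector.

**Theorem 4.1.** *Let $S_0$ have full rank, and let $\eta_t$ be as in Theorem 3.3.*

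1. *If (2.1) uses an exact top singular pair, then $\log\kappa(S_t)=O(\eta_t)$.*
2. *With cold starts and any $k\ge1$, we have $\mathbb E\log\kappa(S_t)=O(\eta_t^{1/2})$, and almost surely $\log\kappa(S_t)=o(\eta_t^{1/3})$.*

For these schedules, one power iteration from a fresh vector has a better rate than any fixed number of power iterations from the stored vector. The proof of part 2 is a potential argument. See [12] for a potential analysis of a different randomized conditioning scheme.

## 5. Conclusion

With warm-started power iteration, gradient descent on $r$ preserves volume. Constant steps almost surely produce no lasting decrease of the condition number, and small constant steps obey a universal one-third law. The decaying steps of Theorem 3.3 give convergence at the rate $\eta_t^{1/3}$.

These results do not cover a data loss or rounding errors. The energy is stored in very small components of the vector, so we expect such perturbations to act as friction. We also leave open whether the supremum in Theorem 3.1 is almost surely finite, and whether Theorem 3.3 holds for $a\le3/4$.

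---

# Appendix

## A. On the Overshoot in Dimension Two

**Example A.1.** This example is for illustration and is not used in the proofs. For $\nu=2$, write $q=q_1$ and $b=b_1$. The half-step and the kick are

$$(q,b)\mapsto\Big(q+b,\frac b{q(q+b)}\Big),\qquad(q,b)\mapsto(e^{-\varepsilon/2}q,\,e^{\varepsilon/2}b).$$

Start at $(\kappa_0,0)$ with $\kappa_0>1$, so that the stored vector is exactly the top singular vector. Then $b$ stays zero and $q=\kappa_0e^{-N\varepsilon/2}$ after $N$ steps. To first order, a small initial value of $b$ is multiplied by

$$\exp\big(-4kN\log\kappa_0+k\varepsilon N(N-1)+N\varepsilon/2\big).$$

This factor is smallest near $N=2\varepsilon^{-1}\log\kappa_0$, when the matrix is almost perfectly conditioned. The exponent is then about $-4k(\log\kappa_0)^2/\varepsilon$. The factor returns to one only near $N=4\varepsilon^{-1}\log\kappa_0$, when $q\approx1/\kappa_0$ and the condition number is again about $\kappa_0$.

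## B. Essentials from Matrix Analysis and Dynamics

**Theorem B.1 (Lanczos and Cholesky [13]).** *Let $A$ be positive definite and let $v$ be a unit vector. The Krylov matrix is invertible if and only if there is an orthonormal basis starting with $v$ in which $A$ is tridiagonal with positive off-diagonal entries. This basis is obtained by Gram–Schmidt from the Krylov matrix. In it, the Cholesky factor of $A$ is bidiagonal with positive diagonal and superdiagonal.*

**Theorem B.2 (Daleckii–Krein [14]).** *Let $A(s)$ be a smooth path of positive definite matrices. In an orthonormal eigenbasis of $A(s)$ with eigenvalues $\lambda_i$,*

$$\big((\log A)'\big)_{ij}=\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}A'_{ij},$$

*where the quotient is $1/\lambda_i$ if $\lambda_i=\lambda_j$.*

**Theorem B.3 (Poincaré [15]).** *Let $F$ be a volume-preserving homeomorphism of $\mathbb R^d$, and let $\Omega$ be compact with $F(\Omega)\subseteq\Omega$. For almost every $z\in\Omega$ there are $t_i\to\infty$ with $F^{t_i}(z)\to z$.*

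## C. Proofs

### C.1. Compactness and recurrence

Suppose that $\log\kappa(A)\le\ell$. As $\det A=1$, the spectrum of $A$ lies in $[e^{-\ell},e^\ell]$. The numbers $\sqrt{q_j}$ are the eigenvalues of $B$, so $q_j$, and likewise $\hat q_j$, lies between the extreme eigenvalues of $A$. Also $b_j\le\|A\|_2$. With (2.3) this gives

$$|P_j|\le\nu\ell,\qquad g_j\ge-\ell,\qquad|\hat g_j-g_j|\le\ell.\tag{C.1}$$

By the matrix determinant lemma, $f_j:=\hat P_j-P_j=\log(1+b_j\|B_j^{-1}\mathbf e_j\|^2)$. Since $B_j^{-1}$ is a block of $B^{-1}$ with last diagonal entry $q_j^{-1/2}$,

$$\log(1+e^{-\ell}b_j)\le f_j\le e^\ell b_j.\tag{C.2}$$

**Lemma C.1.** *Let $\ell,\varepsilon>0$ and $T=\lceil4\nu^2\ell/\varepsilon\rceil$. Suppose that $\varepsilon_s\in[\varepsilon,2\varepsilon]$ and $\log\kappa(A_s)\le\ell$ for $t\le s\le t+T$. Then $z_t$ lies in the box*

$$|P_j|\le\nu\ell,\qquad-\ell\le g_j\le\ell+\log\frac{4k\nu}{\varepsilon}+T(2k\ell+\varepsilon)\qquad(1\le j<\nu).$$

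*Proof.* By (C.1), only the upper bound on $g_j$ needs proof. The $T$ kicks lower $P_j$ by at least $T\varepsilon/\nu$ in total. The net change of $P_j$ has absolute value at most $2\nu\ell\le T\varepsilon/(2\nu)$. Hence one of the $2kT$ half-steps has $f_j\ge\varepsilon/(4k\nu)$.

Just before that half-step, $g_j\le\ell+\log(4k\nu/\varepsilon)$ by (C.2). Each earlier half-step changed $g_j$ by at most $\ell$, and each earlier kick by at most $\varepsilon$. ∎

**Lemma C.2.** *Under the map $(S,u)\mapsto z$ on regular states, preimages of null sets are null.*

*Proof.* The map is smooth by the construction in Theorem B.1. Given a regular state, write $S=\theta XB(z)Y^T$, where $\theta>0$, the matrices $X,Y$ have orthonormal columns, and $Y\mathbf e_1=v$. Then $X^Tu$ is a positive multiple of $\mathbf e_1$. Hence $z'\mapsto(\theta XB(z')Y^T,u)$ is a smooth right inverse passing through $(S,u)$. The map is therefore a submersion, and the claim follows from Fubini's theorem in local coordinates. ∎

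**Proof of Theorem 3.1.** For $\ell\in\mathbb N$, let $\Omega_\ell$ be the set of $z_0$ with $\log\kappa(A_t)\le\ell$ for all $t\ge0$. It is closed and forward invariant, and it is bounded by Lemma C.1. By Theorems 2.2 and B.3, almost every $z_0\in\bigcup_\ell\Omega_\ell$ satisfies $z_{t_i}\to z_0$ for some $t_i\to\infty$.

By continuity, $z_{t_i+s}\to z_s$ for every $s$, so $\limsup_t\kappa(S_t)\ge\kappa(S_s)$. Outside $\bigcup_\ell\Omega_\ell$, the supremum and the limit superior are both infinite. Lemma C.2 transfers the conclusion to $(S_0,u_0)$. ∎

### C.2. Energy and virial estimates

For a regular state define

$$V=-\frac2\nu\log|\det K|,\qquad G=\sum_{j<\nu}g_jP_j.$$

Along an orbit, put $D_t=D(S_t)$, $U_t=\varepsilon_tV_t/(2k)$ and $E_t=D_t+U_t$. Define errors $d_t$ and $w_t$ by

$$d_t=D_{t+1}-D_t+\frac{\varepsilon_t}{2k}(V_{t+1}-V_t),$$

$$G_{t+1}-G_t=2k(2D_t-U_t)+w_t.\tag{C.3}$$

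The definition of $d_t$ gives

$$E_{t+1}-E_t=d_t-\frac{\varepsilon_t-\varepsilon_{t+1}}{2k}V_{t+1}.\tag{C.4}$$

**Lemma C.3.** *Let $\varepsilon_t\le1$, $\alpha_t=v_t^T(\log A_t)v_t$ and $\Lambda_t=2+\sqrt{D_t}$. Then*

$$V_t\ge-\nu\sqrt{2D_t},\qquad|V_{t+1}-V_t|\le2k\sqrt{2D_t},$$

$$d_t\le\Lambda_t\varepsilon_t^2,\qquad|d_t|\le\varepsilon_t\big(\alpha_{t+1}-\alpha_t+2\Lambda_t\varepsilon_t\big).$$

*Proof.* The first bound follows from Hadamard's inequality $|\det K|\le\|A\|_2^{\nu(\nu-1)/2}$ and from $\|\log A\|_2\le\sqrt{2D}$.

*The change of $V$.* In the basis of Theorem B.1, the matrix $K$ is triangular with determinant $\prod_{j<\nu}(q_jb_j)^{(\nu-j)/2}$. Hence

$$V=\sum_{j<\nu}c_jg_j-\frac1\nu\sum_{j<\nu}P_j.\tag{C.5}$$

By (2.4), the kick leaves $V$ unchanged. The power iterations replace $K$ by $A_t^kK/\|A_t^kv_t\|$. As $\det A_t=1$, we get $V_{t+1}-V_t=\varphi(2k)-\varphi(0)$ for the convex function $\varphi(s)=\log v_t^TA_t^sv_t$. Put $\beta_t=v_{t+1}^T(\log A_t)v_{t+1}$. Then $\varphi'(0)=\alpha_t$ and $\varphi'(2k)=\beta_t$, so

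$$\alpha_t\le\frac{V_{t+1}-V_t}{2k}\le\beta_t.\tag{C.6}$$

This proves the second bound.

*The change of $D$.* For $0\le s\le\varepsilon_t$, let $A(s)=e^{s/\nu}e^{-s\Pi/2}A_te^{-s\Pi/2}$, so that $A'=A/\nu-(\Pi A+A\Pi)/2$. Let $e^{x_i}$ be the eigenvalues of $A(s)$, and let $y_i$ be the coordinates of $v_{t+1}$ in an orthonormal eigenbasis. Theorem B.2 gives

$$\big((\log A)'\big)_{ij}=\frac{\delta_{ij}}\nu-y_iy_j\psi(x_i-x_j),\qquad\psi(x)=\frac x2\coth\frac x2,\quad\psi(0)=1.$$

Let $h(s)=v_{t+1}^T(\log A(s))v_{t+1}$. Since $\sum_i x_i=0$,

$$\frac d{ds}\,\frac12\|\log A\|_F^2=-h,\qquad h'=\frac1\nu-\sum_{i,j}y_i^2y_j^2\psi(x_i-x_j).$$

We have $1\le\psi(x)\le1+|x|/2$ and $|x_i-x_j|\le\log\kappa(A_t)+1\le2\sqrt{D_t}+1$. Therefore $-\Lambda_t\le h'\le0$. Since $h(0)=\beta_t$ and $h(\varepsilon_t)=\alpha_{t+1}$,

$$0\le\beta_t-\alpha_{t+1}\le\Lambda_t\varepsilon_t,\qquad-\varepsilon_t\beta_t\le D_{t+1}-D_t\le-\varepsilon_t\alpha_{t+1}.$$

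Together with (C.6), this gives $-\varepsilon_t(\beta_t-\alpha_t)\le d_t\le\varepsilon_t(\beta_t-\alpha_{t+1})$. Both differences are non-negative, and their sum is $\alpha_{t+1}-\alpha_t+2(\beta_t-\alpha_{t+1})$. The last two bounds follow. ∎

**Lemma C.4.** *Let $\eta_t\le1/4$ be non-increasing with $\sum_{t<T}\eta_t^2\le1$, where $T\le\infty$. There is a constant $C$, depending only on $k$ and the regular initial state, such that for $t\le T$*

$$D_t+|E_t|\le C,\qquad U_t\ge-C\varepsilon_t,\qquad D_t+|U_t|+\varepsilon_t|G_t|\le C(|E_t|+\varepsilon_t).\tag{C.7}$$

*If $M+N\le T$ and $N\varepsilon_M\ge1$, then*

$$\sum_{t=M}^{M+N-1}|d_t|\le CN\varepsilon_M^2,\qquad\sum_{t=M}^{M+N-1}|w_t|\le CN\varepsilon_M^{3/4}.\tag{C.8}$$

*Proof.* It suffices to treat finite $T$. Let $\bar D=\max_{t\le T}D_t$. We sum (C.4), using Lemma C.3 and $\sum_{t<T}\varepsilon_t^2\le9$, and obtain

$$D_t-\nu\sqrt{\bar D}\le E_t\le D_0+|V_0|+9\big(2+\sqrt{\bar D}\big)+\nu\sqrt{\bar D}.$$

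Thus $\bar D\le C+C\sqrt{\bar D}$, which bounds $D_t$ and $|E_t|$. Lemma C.3 then gives $-C\varepsilon_t\le U_t\le E_t$.

By (3.1), the bounds (C.1) and (C.2) now hold with a constant $\ell$, also at the intermediate half-steps. Since $c_j\ge1/\nu$, formula (C.5) gives $|g_j|\le C(1+|V|)$ and hence $|G|\le C(1+|V|)$. This proves (C.7).

In the last bound of Lemma C.3 the bracket is non-negative, so the factor in front of it may be increased to $\varepsilon_M$. The bounded terms $\alpha_t$ then telescope, which proves the first part of (C.8).

For the second part, consider one half-step. By (2.3) and (C.2),

$$\hat G-G=\sum_{j<\nu}(\hat p_j-p_{j+1})\hat P_j+\sum_{j<\nu}g_jf_j=\sum_{j\le\nu}p_j^2+O\Big(\sum_{j<\nu}(1+|g_j|)b_j\Big).$$

Here we used the summation by parts $\sum_{j<\nu}(p_j-p_{j+1})P_j=\sum_{j\le\nu}p_j^2$.

The function $\|\log B^TB\|_F^2$ is smooth on bidiagonal matrices with positive diagonal. It is even in the superdiagonal, by conjugation with $\operatorname{diag}((-1)^j)$. It equals $\sum p_j^2$ when the superdiagonal vanishes. Taylor's theorem on a compact set gives $2D=\sum p_j^2+O(\sum b_j)$. Since $b_j\le C$, we also have $(1+|g_j|)b_j\le Cb_j^{3/4}$. Therefore

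$$\hat G-G=2D_t+O\Big(\sum_{j<\nu}b_j^{3/4}\Big).$$

By (2.4), (C.5) and Lemma C.3, the kick changes $G$ by

$$-\varepsilon_t\sum_{j<\nu}c_jg_j+O(\varepsilon_t)=-\varepsilon_tV_{t+1}+O(\varepsilon_t)=-2kU_t+O(\varepsilon_t).$$

It remains to sum $b_j^{3/4}$ over the $2kN$ half-steps. The coordinate $P_j$ is bounded, and the kicks lower it by at most $N\varepsilon_M$ in total. The increments $f_j$ therefore sum to at most $C+N\varepsilon_M\le CN\varepsilon_M$. By (C.2), $b_j\le Cf_j$. Jensen's inequality now bounds the sum of the $b_j^{3/4}$ by $CN\varepsilon_M^{3/4}$. ∎

**Proof of Theorem 3.2.** Apply Lemma C.4 with $T=N$. If $N\varepsilon<1$, the claim follows from $D_t\le C$.

Otherwise, (C.4) and (C.8) give $|E_t-D_0|\le|U_0|+CN\varepsilon^2\le CN\varepsilon^2$ for $t\le N$. Since $2D_t-U_t=3D_t-E_t$, summing (C.3) gives

$$\frac1N\sum_{t<N}(3D_t-E_t)=\frac{G_N-G_0-\sum_{t<N}w_t}{2kN}=O\Big(\frac1{N\varepsilon}+\varepsilon^{3/4}\Big).$$

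Finally, $\varepsilon^{3/4}\le\varepsilon^{1/2}\le(N\varepsilon)^{-1}+N\varepsilon^2$ and $\eta\le\varepsilon\le3\eta$. ∎

### C.3. Decaying step sizes

**Proof of Theorem 3.3.** We shift time so that the orbit starts at $t=\tau$ and $\eta_t=t^{-a}$. The initial spread is now $D_\tau$. Since $\tau\ge7$, Lemma C.4 applies with $T=\infty$. Constants may depend on $a$, but not on $\tau$ unless stated.

*Step 1: an adiabatic invariant.* We have $\varepsilon_t-\varepsilon_{t+1}=\frac at\varepsilon_t(1+O(\varepsilon_t))$. Hence (C.4) and (C.3) become

$$E_{t+1}-E_t=-\frac atU_t+d_t+O\Big(\frac{\varepsilon_t}t\Big),\qquad G_{t+1}-G_t=2k(2E_t-3U_t)+w_t.$$

Put $H_t=E_t-\frac a{6kt}G_t$. By (C.7),

$$|H_t-E_t|\le C\big(t^{a-1}|E_t|+t^{-1}\big).\tag{C.9}$$

So $|E_t|\le2|H_t|+C/t$ for $t\ge t_*$, with $t_*$ independent of $\tau$. In the difference

$$H_{t+1}-H_t=E_{t+1}-E_t-\frac a{6kt}(G_{t+1}-G_t)+\frac{a\,G_{t+1}}{6kt(t+1)},$$

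the terms with $U_t$ cancel, and $|G_{t+1}|\le C(t^a|E_t|+1)+|w_t|$. For $t\ge\max\{\tau,t_*\}$ we obtain

$$H_{t+1}-H_t=-\frac{2a}{3t}H_t+O\big(t^{a-2}|H_t|+\rho_t\big),\qquad\rho_t=|d_t|+\frac{\varepsilon_t+|w_t|}t.$$

Thus $I_t=t^{2a/3}H_t$ satisfies

$$|I_{t+1}-I_t|\le Ct^{a-2}|I_t|+Ct^{2a/3}\rho_t.\tag{C.10}$$

For $M\ge\tau$, (C.8) gives

$$\sum_{M\le t<2M}t^{2a/3}\rho_t\le C\big(M^{1-4a/3}+M^{-a/12}\big).$$

Because $3/4<a<1$, both $t^{a-2}$ and $t^{2a/3}\rho_t$ are summable. By the discrete Gronwall inequality $I_t$ is bounded, and by (C.10) it converges to some $I$. By (C.9), also $t^{2a/3}E_t\to I$.

*Step 2: the average.* In this step $\tau$ is fixed. By (C.7) and Step 1, $G_t=O(t^{a/3})$. Multiply (C.3) by $t^{2a/3}$, sum by parts, and use (C.8) on dyadic blocks. This gives

$$\sum_{\tau\le t<N}t^{2a/3}(3D_t-E_t)=O(N^a)+O(N^{1-a/12})=o(N).$$

Hence $L$ exists and equals $\tau^{-2a/3}I/3$. The limit superior of $(t/\tau)^{2a/3}D_t$ is at least its average $L$. It is at most $3L$, because $D_t\le E_t+C\varepsilon_t$. With (3.1), this proves part 1.

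*Step 3: the constant.* For $\tau\ge t_*$, summing (C.10) with the Gronwall bound gives

$$|I-I_\tau|\le C\big(\tau^{a-1}|I_\tau|+\tau^{1-4a/3}+\tau^{-a/12}\big).$$

Dividing by $\tau^{2a/3}$, we get

$$|3L-H_\tau|\le C\big(\tau^{a-1}+\tau^{1-2a}+\tau^{-3a/4}\big)\le C\tau^{a-1}.$$

The initial values of $V$ and $G$ do not depend on $\tau$, so $H_\tau=D_\tau+O(\tau^{-a})$. This proves part 2.

*Step 4: positivity.* Fix $\tau$ and $\delta>0$. Let $Z_t$ be the set of initial points $z$ for which $\log\kappa(A_s)\le\delta\varepsilon_t^{1/3}$ for all $s\ge t$.

Apply Lemma C.1 with $\ell=\delta\varepsilon_t^{1/3}$ and $\varepsilon=\varepsilon_t/2$. The window has length $T=O(t^{2a/3})=o(t)$, so the condition on the step sizes holds for large $t$. By Theorem 2.2, the volume of $Z_t$ is at most the volume of the box, which is

$$\Big[2\nu\ell\Big(2\ell+\log\frac{4k\nu}\varepsilon+T(2k\ell+\varepsilon)\Big)\Big]^{\nu-1}\ \longrightarrow\ (32k\nu^3\delta^3)^{\nu-1}\qquad(t\to\infty).$$

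If $L=0$, then by part 1 the initial point belongs to $Z_t$ for all large $t$. By Fatou's lemma, such points have volume at most $(32k\nu^3\delta^3)^{\nu-1}$. Letting $\delta\to0$ and applying Lemma C.2 proves part 3. ∎

### C.4. Memoryless methods

**Proof of Theorem 4.1.** *Part 1.* Up to a common shift, a step lowers one largest of the numbers $\log\sigma_i$ by $\gamma_t=\varepsilon_t/2$. Put $R_t=\log\kappa(S_t)$ and $W_t=\sum_i\log(\sigma_i(S_t)/\sigma_\nu(S_t))$, so that $0\le W_t\le\nu R_t$. Call $t$ *good* if $R_t<\gamma_t$.

If $t$ is not good, then $R_{t+1}\le R_t$ and $W_{t+1}=W_t-\gamma_t$. As $\sum\gamma_t=\infty$, there are infinitely many good times. If $t$ is good, then $R_{t+1}\le\gamma_t$ and $W_{t+1}\le\nu\gamma_t$. For large $t$, the next good time therefore follows within $2\nu+1$ steps. Hence $R_t=O(\gamma_t)$.

*Part 2.* Let $A=A_t$ have eigenvalues $\lambda_i=e^{x_i}$, and put

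$$\Psi_t=\frac1\nu\operatorname{tr}A^{-1}-1=\frac1\nu\sum_i(e^{-x_i}-1+x_i).$$

From $e^{-x}-1+x\ge x^2/(2+|x|)$ we get

$$\log\kappa(S_t)\le\max_i|x_i|\le\nu\Psi_t+\sqrt{2\nu\Psi_t}.\tag{C.11}$$

Given the past, $v_{t+1}$ is distributed as the normalization of $A^{k-1/2}\xi$, where $\xi$ is standard Gaussian. Convexity of $s\mapsto\log\xi^TA^s\xi$ gives $v_{t+1}^TA^{-1}v_{t+1}\le\xi^T\xi/\xi^TA\xi$. The right side has expectation $\sum_i\pi_i/\lambda_i$, where

$$\pi_i=\mathbb E\,\frac{\lambda_i\xi_i^2}{\xi^TA\xi}=\int_0^\infty\frac{\lambda_i}{1+2s\lambda_i}\prod_l(1+2s\lambda_l)^{-1/2}\,ds.$$

For $\lambda_i>\lambda_j$, the inequality $1+x\le e^x$ yields

$$\pi_i-\pi_j\ge(\lambda_i-\lambda_j)\int_0^\infty e^{-3s\operatorname{tr}A}\,ds=\frac{\lambda_i-\lambda_j}{3\operatorname{tr}A}.$$

So the numbers $\pi_i-\lambda_i/(3\operatorname{tr}A)$ are ordered like the $\lambda_i$, and they sum to $2/3$. Chebyshev's sum inequality and $\operatorname{tr}A\ge\nu$ give $\sum_i\pi_i/\lambda_i\le1+\frac23\Psi_t$.

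The kick in (2.2) gives

$$\operatorname{tr}A_{t+1}^{-1}=e^{-\varepsilon_t/\nu}\big(\operatorname{tr}A^{-1}+(e^{\varepsilon_t}-1)\,v_{t+1}^TA^{-1}v_{t+1}\big).$$

Expanding in $\varepsilon_t$, we obtain for all large $t$

$$\mathbb E[\Psi_{t+1}\mid\text{past}]\le\Big(1-\frac{\varepsilon_t}{4\nu}\Big)\Psi_t+\varepsilon_t^2.$$

Since $1-\varepsilon_{t+1}/\varepsilon_t=O(1/t)=o(\varepsilon_t)$, induction gives $\mathbb E\Psi_t=O(\varepsilon_t)$. For the same reason,

$$\varepsilon_t^{-2/3}\Psi_t+2\sum_{s\ge t}\varepsilon_s^{4/3}$$

is a non-negative supermartingale for large $t$. The series converges because $a>3/4$. The expectation of this supermartingale tends to zero, so it tends to zero almost surely. Both claims now follow from (C.11). ∎
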